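\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{Identification of Conditional Average Partial Causal Effects\\
via Instrumental Variables without Separability:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable methods for a continuous treatment usually restrict the outcome equation by separability or rank similarity. We determine how far such restrictions can be weakened. Call the outcome mechanism \emph{transferable} if any two latent subpopulations with the same outcome distribution at one dose have the same mean outcome at every dose. Without transferability, the conditional average partial causal effect (CAPCE) is unidentifiable for every first stage with overlap, even if the outcome equation is known. With it, CAPCE is globally identifiable for almost every first stage, under a family of Gaussian laws, even though both structural equations are unknown. The identifying formula is a regression weighted by a function of the instrument, and the weight solves linear equations in the observed distribution. Transferability includes separability and rank similarity, and it holds on an open set of nonseparable models. We also give a consistent two-stage estimator.
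\end{abstract}

\section{Introduction}

A valid instrumental variable (IV) is not enough to identify the population effect of a treatment ($X$) on an outcome ($Y$) \citep{BP97}. For a continuous treatment, the usual remedy is to assume that the unmeasured confounder enters the outcome equation additively \citep{NP03}. \citet{KKT24} studied heterogeneous effects through the \emph{conditional average partial causal effect (CAPCE)} $\E[\partial_xY_x|w]$, where $Y_x$ is the potential outcome and $w$ is a covariate value. They weakened separability by letting the confounder interact with the covariates. It still may not interact with the treatment. In a study of schooling and wages, this means that unmeasured ability cannot change the return to schooling. The main alternative, rank similarity \citep{CH05}, requires instead that the treatment cause no systematic change in anyone's outcome rank.

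In this paper, we ask for the \emph{weakest} assumption on the outcome under which an IV identifies CAPCE. We show that a weakest assumption exists, and we call it \emph{transferability}: two subpopulations, defined through the confounder, that have the same outcome distribution at one dose must have the same mean outcome at all doses. Three results give the characterization (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Under transferability, CAPCE is the derivative of a weighted regression of $Y$ on $X$. The weight is any nondegenerate solution of a linear system in the observed distribution (Theorem~\ref{thm:id}).
\item The system has such a solution almost surely when any smooth positive first stage is perturbed by a suitable Gaussian series, however small. One bounded scalar instrument can suffice. Solutions also exist in random coefficient and examiner designs (Theorem~\ref{thm:span}).
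\item Without transferability, no instrument with overlap identifies CAPCE, even if the outcome equation is known exactly (Theorem~\ref{thm:nec}).
\end{enumerate}

Transferability is much weaker than separability. For example, it holds for \emph{every} smooth equation $Y=f_Y(X,W,H,u_Y)$ with positive derivatives in a bounded scalar confounder $H$ and in a uniform noise $u_Y$. The treatment may interact freely with both, and ranks need not be preserved. Identification is possible because the outcome itself acts as a proxy for the confounder.

We then turn the formula into a two-stage sieve estimator and prove uniform consistency. Finally, we give examples on both sides of the boundary. Proofs are in the Appendix.

\section{Notation and Background}

Capital letters are random variables and lower-case letters are their values. We write $\Omega_X$ for the domain of $X$, which is $[0,1]$ or $\R$, and $\mathfrak p$ for a density. ``Almost every $x$'' refers to Lebesgue measure. A function on a cube is \emph{smooth} if it is $C^\infty$ on a neighborhood of the cube.

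We fix bounded functions $\phi_0=1,\phi_1,\phi_2,\dots$ on $\Omega_X$. On $[0,1]$, let $\phi_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. On $\R$, let them enumerate $\cos(tx)$ and $\sin(tx)$ for rational $t$. In both cases,
\begin{equation}\label{eq:total}
g\in L^1(\Omega_X),\quad \int g\phi_j\,dx=0\ \text{ for all } j\ge0\qquad\Longrightarrow\qquad g=0\ \text{ a.e.}
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=8mm},>=stealth]
\node[v] (Z) at (0,0) {$Z$};
\node[v] (X) at (2.4,0) {$X$};
\node[v] (Y) at (4.8,0) {$Y$};
\node[v] (W) at (2.4,1.7) {$W$};
\node[v,fill=black!15] (H) at (4.8,1.7) {$H$};
\foreach \s/\t in {Z/X,X/Y,W/X,W/Y,H/W,H/X,H/Y} \draw[->] (\s)--(\t);
\draw[->,dashed] (W)--(Z);
\end{tikzpicture}
\caption{The IV model. The shaded node is unmeasured, and the dashed edge is optional.}
\label{fig:iv}
\end{figure}

\paragraph{IV Model with Covariates.}
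We use the structural causal model (SCM; \citealp{Pearl09}) of \citet{KKT24}, shown in Figure~\ref{fig:iv}:
\[
Y:=f_Y(X,W,H,u_Y),\quad X:=f_X(Z,W,H,u_X),\quad W:=f_W(H,u_W),\quad Z:=f_Z(W,u_Z).
\]
Here $H,u_Y,u_X,u_W,u_Z$ are independent and unobserved. The confounder $H$ takes values in $[0,1]^p$, with $p$ unknown. Its law is arbitrary, and every standard Borel space embeds in $[0,1]$, so this loses no generality.

Except in Section~\ref{sec:est}, we fix a stratum $W=w$, condition on it throughout, and drop $w$ from the notation. In the stratum, the joint law is
\begin{equation}\label{eq:model}
\PP_Z(dz)\,F(dh)\,\pi(x|z,h)\,dx\;a(dy|x,h).
\end{equation}
Here $F$ is the law of $H$, and $a(\cdot|x,h)$ is the law of $f_Y(x,w,h,u_Y)$. We call $(\PP_Z,\pi)$ the \emph{first stage} and $(F,a)$ the \emph{outcome mechanism}. Conversely, every law of the form \eqref{eq:model} arises from an SCM. The \emph{observed law} is that of $(Z,X,Y)$. Put
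\[
m(x,h)=\int y\,a(dy|x,h),\qquad \mu(x)=\int m(x,h)\,F(dh)=\E[Y_x|w].
\]
All models in this paper satisfy the following condition.

\begin{assumption}[Regularity]\label{as:reg}
The density $\pi$ is bounded, and $m(\cdot,h)$ is continuously differentiable. For each compact $I\subset\Omega_X$, some $F$-integrable function of $h$ dominates $\int|y|\,a(dy|x,h)+|\partial_xm(x,h)|$ for all $x\in I$.
\end{assumption}

Then $\mu$ is continuously differentiable, and by CAPCE we mean $\partial_x\mu$. It equals $\E[\partial_xY_x|w]$ whenever $Y_x$ has a dominated derivative, and it also makes sense for discrete outcomes.

\paragraph{Related work.}
One line of work restricts the outcome. \citet{NP03} combine separability with completeness of $X$ given $Z$. \citet{Wong22} gives an integral equation for the average partial effect, which \citet{KKT24} extend to CAPCE under
\begin{equation}\label{eq:sep}
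f_Y(X,W,H,u_Y)=f_Y^1(X,W,u_Y)+f_Y^2(W,H,u_Y).
\end{equation}
Rank similarity leads to a nonlinear equation. For a continuous treatment, its solution is known to be unique locally, or globally under a nonlinear completeness condition \citep{CH05,CCLN14}. The closest precedent for transferability is \citet{HX23}. For a binary treatment, they relax rank similarity to conditions that carry comparisons between compliance subpopulations from one potential outcome to the other, and they use multi-valued instruments to bound treatment effects.

A second line restricts the first stage, by monotonicity in a scalar unobservable \citep{IN09,Tor15,DF15} or by additivity of $\pi$ in $z$ and $h$ \citep{CZC26}. The last paper also arrives at a regression weighted by a function of $Z$. \citet{Goff24} characterizes, for discrete treatments, identification that leaves outcomes unrestricted. We study the opposite question, in which no form is imposed on the first stage.

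We borrow from proximal causal inference the idea of pairing a weight equation with completeness of a proxy \citep{KP14,MGT18,Cui24}. That literature uses a separate proxy that the treatment does not affect. Here there is none, and the independence of $Z$ and $H$ is what links the different doses. Proving a rank condition with probability one for a random operator follows \citet{CCLN14}; see also \citet{And17}. Those results concern injectivity, whereas we need a surjectivity property.

\section{Identification of CAPCE}\label{sec:id}

We first define transferability and give the identification formula. We then show that the formula is applicable for almost every first stage, and that transferability cannot be weakened.

\paragraph{Transferability.}
Let $\cN_x$ be the set of bounded measurable functions $\gamma(h)$ for which the signed measure $\int\gamma(h)\,a(\cdot|x,h)\,F(dh)$ is zero. Every $\gamma\in\cN_x$ satisfies
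\begin{equation}\label{eq:null}
\int\gamma\,dF=0,\qquad \int\gamma(h)\,m(x,h)\,F(dh)=0 .
\end{equation}
Up to scale, $\gamma$ is the difference between two reweightings of the population whose outcomes have the same distribution under $do(x)$.

\begin{definition}[Transferability]\label{def:tr}
The mechanism $(F,a)$ is \emph{transferable} if, for almost every $x$,
\[
\gamma\in\cN_x\quad\Longrightarrow\quad\int\gamma(h)\,m(t,h)\,F(dh)=0\ \text{ for all }t\in\Omega_X .
\]
\end{definition}

The condition allows the confounder to modify the effect, as long as the modification leaves a trace in the outcome distribution. It holds whenever $\cN_x=\{0\}$ for almost every $x$, that is, whenever $Y_x$ is boundedly complete for $H$. The next result lists concrete cases.

\begin{proposition}[Transferable mechanisms]\label{prop:ex}
Each of the following implies transferability.
\begin{enumerate}
\item[(a)] \emph{One factor:} $m(x,h)=g_0(x)+g_1(x)r(h)$, with $g_1\ne0$ a.e. Separability \eqref{eq:sep} gives the case $g_1=1$.
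\item[(b)] \emph{Rank similarity:} $Y_x=\Psi(x,U_x)$, where $\Psi(x,\cdot)$ is strictly increasing and the law of $U_x$ given $H$ does not depend on $x$.
\item[(c)] \emph{Noisy index:} $Y_x=\Psi\bigl(x,\,r(x,H)+e(x,u_Y)\bigr)$. For almost every $x$, the maps $\Psi(x,\cdot)$ and $r(x,\cdot)$ are injective and the characteristic function of $e(x,u_Y)$ is nonzero on a dense set.
\item[(d)] \emph{Monotone in confounder and noise:} $H\in[0,1]$, $u_Y$ is uniform on $[0,1]$, and for each $x$ the map $(h,u)\mapsto f_Y(x,w,h,u)$ is $C^2$ on $[0,1]^2$ with both partial derivatives positive.
\end{enumerate}
For a binary outcome, transferability is equivalent to (a), up to $F$-null sets.
\end{proposition}

In (c), the index may be nonseparable and the noise may be Gaussian with a dose-dependent variance. Condition (d) consists of strict inequalities, so for $\Omega_X=[0,1]$ it defines an open set of outcome functions in $C^2([0,1]^3)$.

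\paragraph{The Identification Formula.}
We look for weights $\omega_0,\omega_1,\ldots\in L^1(\PP_Z)$, of either sign, such that
\begin{equation}\label{eq:bal}
\E\bigl[\omega_j(Z)-\phi_j(X)\,\omega_0(Z)\,\big|\,X,Y\bigr]=0,\qquad j=1,2,\ldots
\end{equation}
These equations are linear and involve only the observed law. They say that replacing $\omega_0$ by $\omega_j$ multiplies the weighted density of $X$ by $\phi_j$ and leaves the weighted law of $Y$ given $X$ unchanged. We call a solution \emph{nondegenerate} if $\kappa(x):=\mathfrak p(x)\,\E[\omega_0(Z)|X=x]\neq0$ for almost every $x$.

\begin{theorem}[Identification of CAPCE]\label{thm:id}
If the outcome mechanism is transferable, then every solution of \eqref{eq:bal} satisfies
\begin{equation}\label{eq:wreg}
\E\bigl[\omega_0(Z)\{Y-\mu(X)\}\,\big|\,X\bigr]=0\quad\text{a.s.}
\end{equation}
For a nondegenerate solution, the ratio below has the continuously differentiable version $\mu$, and
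\begin{equation}\label{eq:formula}
\mathrm{CAPCE}(x,w)=\partial_x\,\frac{\E[\omega_0(Z)\,Y\mid X=x,W=w]}{\E[\omega_0(Z)\mid X=x,W=w]} .
\end{equation}
Thus, if a nondegenerate solution exists, all transferable models with the given observed law have the same CAPCE.
\end{theorem}

\paragraph{Existence of the Weights.}
The following property of the first stage guarantees a solution.

\begin{definition}[Spanning]\label{def:span}
The first stage is \emph{spanning} if there are a density $\kappa$, positive a.e., and $\omega_j\in L^1(\PP_Z)$ such that, for all $j\ge0$, all $h$ and almost every $x$,
\begin{equation}\label{eq:span}
\int\omega_j(z)\,\pi(x|z,h)\,\PP_Z(dz)=\kappa(x)\,\phi_j(x).
\end{equation}
\end{definition}

The right side is free of $h$, so signed mixtures of instrument values imitate a randomized assignment. By \eqref{eq:model}, these weights are a nondegenerate solution of \eqref{eq:bal} for every outcome mechanism. The analyst cannot solve \eqref{eq:span}, because it involves $H$. Theorem~\ref{thm:id} shows that any nondegenerate solution of the observable equations serves equally well.

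We now specify the laws to which ``almost every first stage'' refers.

\begin{definition}[Gaussian first stage]\label{def:gauss}
Let $\Omega_X=[0,1]$, and let $Z$ have a density on $[0,1]^k$ that is bounded away from zero. Let $(\zeta_n)_{n\ge1}$ be the orthonormal cosine basis on $[0,1]^k$, with $\zeta_1=1$. Let $(e_i)_{i\ge1}$ be the real orthonormal trigonometric basis on the torus $\mathbb T=(\R/2\mathbb Z)^{1+p}$, which contains $[0,1]^{1+p}$. Order both bases by frequency. Fix a smooth positive first-stage density $\pi_0$, a scale $\varepsilon>0$, and numbers
\[
\sigma_{in}\asymp(i^\alpha+n^\beta)^{-1},\qquad \alpha>\beta>0,\qquad 1/\alpha+1/\beta<1 .
\]
With independent standard normal $\xi_{in}$, put
\[
G(z,x,h)=\sum_{i,n}\sigma_{in}\xi_{in}\,e_i(x,h)\,\zeta_n(z),\qquad
\pi=\pi_0+\varepsilon\Bigl(G-\int_0^1G\,dx\Bigr).
\]
A \emph{Gaussian first stage} is a draw of $\pi$ conditioned on $\inf\pi>0$.
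\end{definition}

The series converges uniformly, and the conditioning event has positive probability (Appendix~\ref{app:gauss}). The center $\pi_0$ may be strongly confounded, and large exponents make $\pi$ as many times differentiable as desired. Every $k\ge1$ is allowed. In the isotropic case, where $\sigma_{in}$ decays like a power of the total frequency as for a Mat\'ern field, $\alpha/\beta=k/(p+1)$. The condition $\alpha>\beta$ is then the order condition $k\ge p+2$. With fewer instruments, it asks that $G$ be sufficiently smoother in $(x,h)$ than in $z$.

\begin{theorem}[Existence of the weights]\label{thm:span}
The first stage is spanning in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Gaussian first stages,} almost surely. Here $\kappa=1$ and the weights are square integrable.
\item[(b)] \emph{Random coefficients.} Let $\Omega_X=\R$ and $X=b(H)^\top Z+e(H,u_X)$, where $Z$ has a positive density on $\R^{p+1}$. On a neighborhood of $[0,1]^p$, $b$ is smooth, $b_1>0$, and $(b_2,\dots,b_{p+1})/b_1$ is a diffeomorphism onto its image. The characteristic function $\chi(t,h)$ of $e(h,u_X)$ is smooth and never zero.
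\item[(c)] \emph{Many examiners,} almost surely. Let $\Omega_X=[0,1]$, and let $Z$ take each value in $\mathbb N$ with positive probability. The rules $\pi(\cdot|z,\cdot)$ are drawn independently from a law whose support has nonempty interior in the affine space $\mathcal P=\{g\in C([0,1]^{1+p}):\int g(x,h)\,dx=1\text{ for all }h\}$.
\end{enumerate}
\end{theorem}

The analyst need not know which case holds, since \eqref{eq:bal} and \eqref{eq:formula} are the same in all of them.

\paragraph{Necessity.}
We say that the first stage has \emph{overlap} if $\pi(x|z,h)\ge c(x)$ for some measurable $c>0$. Overlap rules out instruments that force the treatment. Gaussian first stages have overlap.

\begin{theorem}[Necessity of transferability]\label{thm:nec}
Suppose that $(F,a)$ is not transferable. Then, for every first stage with overlap, there is a second model with the same observed law and a different CAPCE. It has the same kernel $a$, and its confounder has law $gF$ with $1/2\le g\le3/2$.
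\end{theorem}

An \emph{outcome assumption} is a class $\cC$ of mechanisms such that $(F,a)\in\cC$ implies $(gF,a)\in\cC$ for every density $g$ that is bounded above and away from zero. Any restriction on $f_Y$ and the law of $u_Y$ defines such a class. CAPCE is \emph{identifiable under $\cC$} at a model if it takes the same value in all models that have a mechanism in $\cC$ and the same observed law. These competing models may have any first stage allowed by Assumption~\ref{as:reg}.

\begin{theorem}[The weakest outcome assumption]\label{thm:main}
Let $\Omega_X=[0,1]$, and let $\cC$ be an outcome assumption. The following are equivalent.
\begin{enumerate}
\item[(i)] Every mechanism in $\cC$ is transferable.
\item[(ii)] For every mechanism in $\cC$, CAPCE is identifiable under $\cC$ for almost every Gaussian first stage.
\item[(iii)] For every mechanism in $\cC$, CAPCE is identifiable under $\cC$ for at least one first stage with overlap.
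\end{enumerate}
The class of all transferable mechanisms is an outcome assumption. It is therefore the unique largest one with property (ii) or (iii).
\end{theorem}

\noindent\textbf{Remark:}
The proofs give the same equivalence for the dose--response curve $\E[Y_x|w]$. If $\cN_x=\{0\}$ for almost every $x$ and $a$ is weakly continuous in $x$, the proof of Theorem~\ref{thm:id} also applies to every bounded continuous function of $Y$. It then identifies the whole law of $Y_x$.

Theorem~\ref{thm:main} concerns assumptions on the outcome alone. It does not limit methods that impose a form on the first stage. It also asks more of the instrument than the separable theory does: example (C) in Section~\ref{sec:ex} shows that completeness of $X$ given $Z$ is not enough.

\section{Estimation of CAPCE}\label{sec:est}

We now restore the covariates and estimate CAPCE as a function of $(x,w)$ from $N$ i.i.d.\ observations. Let $X,Y\in[0,1]$, and let $(Z,W)$ have a bounded density on $[0,1]^{k+d}$, with $W$ of full support on $[0,1]^d$. Following \citet{NP03}, we regularize by compactness.

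\begin{assumption}[Weights]\label{as:w}
Almost every stratum is transferable. There are functions $\omega_j^*(z,w)$, with Lebesgue $L^2$ norms at most known constants $B_j$, such that for all $j\ge0$
\begin{equation}\label{eq:balw}
\E[\omega^*_j-\phi_j(X)\omega^*_0\mid X,Y,W]=0,\qquad \E[\omega^*_j\mid W]=1_{\{j=0\}} .
\end{equation}
\end{assumption}

\begin{assumption}[Compactness]\label{as:c}
The function $\mu(x,w)=\E[Y_x|w]$ lies in a known set $\cG\subset C^1([0,1]^{1+d})$ that is compact in the $C^1$ norm.
\end{assumption}

Spanning weights with $\kappa=1$ satisfy \eqref{eq:balw}. A Sobolev ball of high enough order can serve as $\cG$.

\paragraph{Sieve Estimator.}
Let $(q_n)_{n\ge1}$ be the orthonormal cosine basis in $(z,w)$. Let $(\psi_l)_{l\ge1}$ and $(\eta_l)_{l\ge1}$ enumerate the products of cosines $\cos(\pi j\,\cdot)$, $j\ge0$, in the coordinates of $(x,y,w)$ and of $w$, respectively. Put $\lambda_{jl}=2^{-j-l}/(1+B_0+B_j)$, and write $\hat\E$ for the sample mean. Let $\Theta_J$ be the set of sequences $\omega$ such that $\omega_j\in\mathrm{span}(q_1,\dots,q_J)$ and $\|\omega_j\|_2\le B_j$ for $j\le J$, and $\omega_j=0$ for $j>J$.

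\smallskip
\noindent\textbf{Stage 1.} Choose $\hat\omega\in\Theta_J$ to minimize the convex function
\[
\hat Q_1(\omega)=\sum_{j,l\le J}\lambda_{jl}\Bigl(\bigl|\hat\E[\{\omega_j-\phi_j(X)\omega_0\}\psi_l]\bigr|+\bigl|\hat\E[\{\omega_j-1_{\{j=0\}}\}\eta_l]\bigr|\Bigr).
\]
\textbf{Stage 2.} Choose $\hat g\in\cG$ to minimize $\hat Q_2(\hat\omega,g)$, where
\[
\hat Q_2(\omega,g)=\sum_{j,l\le J}\lambda_{jl}\Bigl|\hat\E\Bigl[\Bigl\{\omega_jY-\int_0^1g(x,W)\phi_j(x)\,dx\Bigr\}\eta_l\Bigr]\Bigr| .
\]
The estimator of CAPCE is $\partial_x\hat g$.

\paragraph{Property of the Estimator.}
The weights need not be unique, and $\hat\omega$ need not converge. The estimator of CAPCE is consistent nonetheless.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{as:reg}, \ref{as:w} and \ref{as:c}, if $J\to\infty$ and $J/N\to0$, then $\sup_{x,w}|\partial_x\hat g(x,w)-\mathrm{CAPCE}(x,w)|\xrightarrow{p}0$.
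\end{theorem}

\section{Examples}\label{sec:ex}

We illustrate the reach and the limits of the theory with four SCMs.

\paragraph{(A) An identifiable nonseparable model.}
Let $H\in[0,1]$ have any law given $W$. Let $Z_1,Z_2,u_X,u_Y$ be independent standard normal variables, and
\[
X:=(2-H)Z_1+(1+H)Z_2+H+u_X,\qquad Y:=\exp(XH)+u_Y .
\]
The confounder modifies both the effect of the treatment and the response to each instrument. Proposition~\ref{prop:ex}(c) and Theorem~\ref{thm:span}(b) apply. Hence \eqref{eq:formula} returns $\E[He^{xH}|w]$ without using the form of either equation.

\paragraph{(B) An unidentifiable linear model.}
Let $Y:=H_1+H_2X+u_Y$, with $H$ uniform on $[0,1]^2$. Take a nonzero $\varphi\ge0$ in $C_c^\infty((0,1)^2)$, and put $\gamma=\partial_2\varphi-x\,\partial_1\varphi$. The function $\gamma$ integrates to zero along every line on which $h_1+xh_2$ is constant, so $\gamma\in\cN_x$. But $\int\gamma\,m(t,\cdot)\,dF=(x-t)\int\varphi$. By Theorem~\ref{thm:nec}, no instrument with overlap identifies $\E[H_2]$. \citet{HHM17} obtained a related negative result for a linear random coefficient first stage.

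\paragraph{(C) Completeness does not replace the weights.}
Let $H$ take three equally likely values, labeled $\circ$, $+$ and $-$, and let $\Omega_X=[0,1]$. Type $\circ$ has $Y=2$, and its first stage is complete: $\int g(x)\pi(x|z,\circ)\,dx$ is constant in $z$ only for constant $g$. Types $\pm$ have a binary outcome, with
\[
\pi(x|z,\pm)=1\pm(x-\tfrac12),\qquad m(x,\pm)=\tfrac12+\tfrac s4\{\pm1-(x-\tfrac12)\},\qquad s\in\{-1,1\}.
\]
Then $X$ given $Z$ is complete in the same sense. The three outcome laws are linearly independent, so the mechanism is transferable. Since $\sum_\pm\pi(x|z,\pm)\,m(x,\pm)=1$, the observed law does not depend on $s$. Yet CAPCE equals $-s/6$.

\paragraph{(D) Separate samples do not suffice.}
We have used the joint law of all observed variables. Theorem~3.1 of \citet{KKT24} states identification from $\PP(X,W|Z)$ and $\PP(Y|Z)$ alone, but that statement needs further assumptions. Let $W$ be uniform on $[-1,1]$ and independent of $(Z,X,u_Y)$, let the first stage be complete, and let $Y:=sWX+u_Y$ with $s=\pm1$. Both models satisfy \eqref{eq:sep} and give the same two laws, while CAPCE is $sw$. Their conditional version (Theorem~3.1$'$) is not affected.

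\section{Conclusion}

Transferability is the weakest assumption on the outcome mechanism under which an instrument with overlap identifies CAPCE. When it fails, knowing the outcome equation does not help. When it holds, one weighted regression identifies CAPCE for almost every Gaussian first stage, in separable, rank-similar and fully nonseparable models alike.

Two questions remain open. We do not know whether the condition $\alpha>\beta$ can be relaxed, and we have not derived convergence rates. The weights can be large when the instrument is weak, so the finite-sample behavior of the estimator, which we have not tested numerically, also needs study.

\appendix

\section{Proofs of Theorems \ref{thm:id}, \ref{thm:nec} and \ref{thm:main}}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
Put $\nu_j(x,h)=\int\omega_j(z)\pi(x|z,h)\,\PP_Z(dz)$. This function is bounded. Since $\pi(\cdot|z,h)$ is a density,
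\begin{equation}\label{eq:mass}
\int|\nu_j(x,h)|\,dx\le\E|\omega_j(Z)|,\qquad\int\nu_j(x,h)\,dx=\E[\omega_j(Z)]\qquad\text{for every }h .
\end{equation}
Let $\gamma_j=\nu_j-\phi_j\nu_0$, so that $\gamma_0=0$. For a Borel set $B$ and a rational $y$, \eqref{eq:model} and \eqref{eq:bal} give
\[
0=\E\bigl[\{\omega_j(Z)-\phi_j(X)\omega_0(Z)\}1_{\{X\in B,\,Y\le y\}}\bigr]
=\int_B\int\gamma_j(x,h)\,a\bigl((-\infty,y]\,\big|\,x,h\bigr)F(dh)\,dx .
\]
Hence $\gamma_j(x,\cdot)\in\cN_x$ for almost every $x$ and all $j$. Define
\[
R(t,x)=\int\{m(t,h)-\mu(t)\}\,\nu_0(x,h)\,F(dh).
\]
It is integrable in $x$ by \eqref{eq:mass}, and continuous in $t$ by Assumption~\ref{as:reg}. Transferability and \eqref{eq:null} show that, for almost every $x$ and all $t$ and $j$,
\[
\phi_j(x)R(t,x)=\int\{m(t,h)-\mu(t)\}\,\nu_j(x,h)\,F(dh).
\]
Integrating over $x$ and using \eqref{eq:mass}, we obtain
\[
\int\phi_j(x)R(t,x)\,dx=\E[\omega_j(Z)]\int\{m(t,h)-\mu(t)\}\,F(dh)=0 .
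\]
By \eqref{eq:total}, $R(t,\cdot)=0$ a.e.\ for each $t$. So, outside one null set of $x$, $R(t,x)=0$ for all rational $t$, and by continuity for all $t$. Setting $t=x$ gives
\[
0=R(x,x)=\mathfrak p(x)\,\E\bigl[\omega_0(Z)\{Y-\mu(x)\}\,\big|\,X=x\bigr]\quad\text{for almost every }x .
\]
The conditional expectation converges absolutely by Assumption~\ref{as:reg}. This proves \eqref{eq:wreg}.

For a nondegenerate solution, the ratio in \eqref{eq:formula} therefore equals $\mu$ a.e., which determines the continuous function $\mu$. Being a nondegenerate solution is a property of the observed law, so the same formula holds in every transferable model with that law.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

\begin{proof}
We first select a witness of the failure measurably in $x$. Let $\mathcal B=\{\gamma\in L^2(F):|\gamma|\le1\}$, which is a Polish space, and put $L_t(\gamma)=\int\gamma\,m(t,\cdot)\,dF$. By dominated convergence, $L_t(\gamma)$ is continuous in $\gamma$ and in $t$. For rational $t,t'\in\Omega_X$, let
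\[
S_{t,t'}=\{(x,\gamma)\in\Omega_X\times\mathcal B:\ \gamma\in\cN_x,\ L_t(\gamma)>L_{t'}(\gamma)\}.
\]
The condition $\gamma\in\cN_x$ says that $\int\gamma(h)\,a((-\infty,y]|x,h)\,F(dh)=0$ for all rational $y$. Each of these integrals is Borel in $x$ and continuous in $\gamma$, hence jointly Borel. So $S_{t,t'}$ is Borel, and its projection on $\Omega_X$ is Lebesgue measurable.

Suppose that the implication in Definition~\ref{def:tr} fails at $x$, and scale a witness $\gamma$ to lie in $\mathcal B$. The continuous function $t\mapsto L_t(\gamma)$ is not identically zero, and it vanishes at $t=x$ by \eqref{eq:null}. Thus $(x,\gamma)$ lies in some $S_{t,t'}$. Such $x$ do not form a null set, so some $S_{t,t'}$ has a projection of positive measure. Fix this pair $t,t'$.

By the Jankov--von Neumann theorem, a Borel subset of a product of Polish spaces has a universally measurable selector over its projection \citep[Theorems~18.1 and~21.10]{Kec95}. Extend the selector by zero and take a jointly measurable representative $\gamma(x,h)$ with $|\gamma|\le1$. Then, for almost every $x$, we have $\gamma(x,\cdot)\in\cN_x$ and $(L_t-L_{t'})(\gamma(x,\cdot))\ge0$. The inequality is strict on a set of positive measure.

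Let $c$ be the overlap bound. It satisfies $\int c\,dx\le1$. Define
\[
g(h)=1+\frac12\int c(x)\gamma(x,h)\,dx,\qquad \tilde F=gF,\qquad
\tilde\pi(x|z,h)=\frac{\pi(x|z,h)+\frac12c(x)\gamma(x,h)}{g(h)} .
\]
Then $1/2\le g\le3/2$, and $\int g\,dF=1$ by \eqref{eq:null}. The function $\tilde\pi$ is a bounded conditional density. So $(\PP_Z,\tilde\pi)$ and $(\tilde F,a)$ define a model that satisfies Assumption~\ref{as:reg}. Moreover,
\[
\tilde\pi(x|z,h)\,\tilde F(dh)-\pi(x|z,h)\,F(dh)=\tfrac12c(x)\gamma(x,h)\,F(dh).
\]
Since $\gamma(x,\cdot)\in\cN_x$, the two models have the same observed law. Their dose--response curves satisfy
\[
(\tilde\mu-\mu)(t)-(\tilde\mu-\mu)(t')=\frac12\int c(x)\,(L_t-L_{t'})(\gamma(x,\cdot))\,dx>0 .
\]
Hence $\partial_x\tilde\mu\ne\partial_x\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Theorems~\ref{thm:id} and~\ref{thm:span}(a) give (i)$\Rightarrow$(ii). Gaussian first stages have overlap, so (ii)$\Rightarrow$(iii). If some $(F,a)\in\cC$ is not transferable, the mechanism $(gF,a)$ of Theorem~\ref{thm:nec} also lies in $\cC$, so (iii) fails. Finally, if $g$ is bounded above and away from zero, multiplication by $g$ is a bijection of the bounded functions. So $(F,a)$ is transferable if and only if $(gF,a)$ is.
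\end{proof}

\section{Proof of Theorem \ref{thm:span}}

\subsection{A Lemma on Infinite Gaussian Matrices}

\begin{lemma}\label{lem:rm}
Let $U=(\tau_{in}\xi_{in})_{i\ge1,n}$, where $n$ ranges over a countable set and the $\xi_{in}$ are independent standard normal variables. Suppose that $\sum_n\tau_{in}^2=1$ and $\tau_{in}^2\le Ci^{-\rho}$ for all $i,n$, with $\rho>1$. Then, almost surely, $U$ is a bounded operator between the $\ell^2$ spaces and $UU^*-I$ is compact.
\end{lemma}

\begin{proof}
We use two standard facts.

First, let $g_n$ be independent standard normal variables, and let $0\le v_n\le\delta$ with $\sum v_n=1$. Lemma~1 of \citet{LM00} implies
\begin{equation}\label{eq:lm}
\PP\Bigl(\Bigl|\sum_nv_ng_n^2-1\Bigr|>t\Bigr)\le2e^{-t^2/(16\delta)},\qquad0<t\le1 .
\end{equation}
Second, the unit sphere of $\R^M$ has a $1/4$-net with at most $9^M$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on two such nets. For a symmetric matrix, the quadratic form on one net suffices \citep[Sections~4.2 and~4.4]{Ver18}.

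Almost surely, every row of $U$ is in $\ell^2$. Let $U_l$ be the block of rows $2^l\le i<2^{l+1}$. Put $\delta_l=C2^{-l\rho}$ and $t_l=2^{-l(\rho-1)/4}$. For a unit vector $\theta\in\R^{2^l}$, the coordinates of $U_l^*\theta$ are independent centered normal variables with variances $v_n=\sum_i\theta_i^2\tau_{in}^2$. These variances sum to $1$ and are at most $\delta_l$. By \eqref{eq:lm},
\[
\PP\bigl(|\theta^\top(U_lU_l^*-I)\theta|>t_l\bigr)\le2e^{-t_l^2/(16\delta_l)} .
\]
Next let $l'<l$, and let $\theta'\in\R^{2^{l'}}$ be a unit vector. Given $U_{l'}$, the variable $\theta^\top U_lU_{l'}^*\theta'$ is centered normal with variance at most $\delta_l\|U_{l'}\|^2$. So
\[
\PP\bigl(|\theta^\top U_lU_{l'}^*\theta'|>t_l\|U_{l'}\|\bigr)\le2e^{-t_l^2/(2\delta_l)} .
\]
Take a union bound over the nets and over $l'\le l$. The total probability at level $l$ is at most
\[
2(l+1)\,81^{2^l}\exp\bigl(-2^{l(\rho+1)/2}/(16C)\bigr),
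\]
which is summable because $\rho>1$. By the Borel--Cantelli lemma, almost surely, for all large $l$ and all $l'<l$,
\[
\|U_lU_l^*-I\|\le2t_l,\qquad\|U_lU_{l'}^*\|\le2t_l\|U_{l'}\| .
\]
The first bound gives $\sup_l\|U_l\|<\infty$. Since $\sum_l(2l+1)t_l<\infty$, the finite blocks $U_lU_{l'}^*-1_{\{l=l'\}}I$ have summable norms over all pairs $(l,l')$. So the Gram matrix of the rows is the identity plus a compact operator. In particular it is bounded, and hence so is $U$.
\end{proof}

\subsection{Gaussian First Stages}\label{app:gauss}

\begin{proof}[Proof of part (a)]
Choose $\vartheta$ with $1/\alpha<\vartheta<1-1/\beta$. Then $\sigma_{in}\le Ci^{-\alpha\vartheta}n^{-\beta(1-\vartheta)}$ is summable. So $\sum\sigma_{in}|\xi_{in}|$ is almost surely finite, and it is arbitrarily small with positive probability. Both bases are uniformly bounded. Hence $G$ is continuous and $\inf\pi>0$ has positive probability. It now suffices to prove \eqref{eq:span} almost surely before conditioning.

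\emph{Step 1: normalization.}
Extend $\pi_0$ to a smooth function on $[0,1]^k\times\mathbb T$, and let $c_{in}$ be its coefficients in the basis $e_i\zeta_n$. By smoothness, $\sum_nc_{in}^2$ decays faster than any power of $i$. The coefficients of $\pi_0+\varepsilon G$ are $T_{in}=c_{in}+\varepsilon\sigma_{in}\xi_{in}$. Put
\[
\rho=\alpha/\beta>1,\qquad s_i^2=\sum_{n\text{ even}}\sigma_{in}^2,\qquad\tau_{in}=\sigma_{in}/s_i .
\]
At least $i^\rho/2$ even integers satisfy $2\le n\le2i^\rho$, and for each of them $\sigma_{in}\asymp i^{-\alpha}$. So $s_i^2\ge i^{\rho-2\alpha}/C$. It follows that
\begin{equation}\label{eq:tau}
\tau_{in}^2\le Ci^{-\rho}\ \text{ for all }i,n,\qquad\sum_{i,n}c_{in}^2/s_i^2<\infty .
\end{equation}

\emph{Step 2: the even columns reach all but finitely many directions.}
Let $A=(T_{in}/s_i)$, with $n$ restricted to even values. By \eqref{eq:tau}, $A$ is $\varepsilon U$ plus a Hilbert--Schmidt operator, where $U$ satisfies the hypotheses of Lemma~\ref{lem:rm}. Thus $AA^*-\varepsilon^2I$ is almost surely compact. By the Fredholm alternative, the range $S$ of $AA^*$ is closed and has finite codimension in $\ell^2$. It is contained in the range of $A$.

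\emph{Step 3: the odd columns supply the rest.}
For odd $n$, let $t^{(n)}=(T_{in}/s_i)_{i\ge1}$. By \eqref{eq:tau}, this is a Gaussian vector in $\ell^2$, and its covariance $\mathrm{diag}(\varepsilon^2\tau_{in}^2)$ is injective. These vectors are independent of each other and of $A$. Given $A$, the projections of $t^{(3)},t^{(5)},\dots$ on the finite-dimensional space $S^\perp$ are independent and have densities. So the first $\dim S^\perp$ of them almost surely span $S^\perp$.

On this event, for every $y\in\ell^2$ and $v_1\in\R$, the vector $y-v_1t^{(1)}$ is an element of $S$ plus a finite combination of $t^{(3)},t^{(5)},\dots$. Hence there is $(v_n)\in\ell^2$, with the prescribed first coordinate $v_1$, such that
\begin{equation}\label{eq:onto}
\sum_nT_{in}v_n=s_iy_i\qquad\text{for all }i .
\end{equation}

\emph{Step 4: the weights.}
View $\phi_j(x)$ as a trigonometric polynomial on $\mathbb T$. Apply \eqref{eq:onto} with the finitely supported vector $y_i=\langle\phi_j,e_i\rangle/s_i$ and with $v_1=\int_0^1\phi_j\,dx$. Put $v=\sum_nv_n\zeta_n\in L^2([0,1]^k)$. Then
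\[
\int v(z)\,(\pi_0+\varepsilon G)\,dz=\phi_j(x)\qquad\text{on }\mathbb T,
\]
because both sides are continuous and have the same Fourier coefficients. Fix $h\in[0,1]^p$ and integrate over $x\in[0,1]$. Since $\int_0^1\pi_0\,dx=1$ and $\int v\,dz=v_1$, we get $\int v(z)\int_0^1G\,dx\,dz=0$. Therefore $\int v(z)\pi(x|z,h)\,dz=\phi_j(x)$. The square-integrable function $\omega_j(z)=v(z)/\mathfrak p(z)$ satisfies \eqref{eq:span} with $\kappa=1$.
\end{proof}

\subsection{Random Coefficients}

The argument uses the Fourier slice geometry familiar from random coefficient models \citep{GH11}. We write $\hat f(\xi)=\int e^{\mathrm i\xi^\top z}f(z)\,dz$.

\begin{proof}[Proof of part (b)]
Let $\kappa$ be the squared modulus of the Fourier transform of a nonzero $C_c^\infty$ function, normalized to be a density. It is real analytic, hence positive a.e., and $\hat\kappa\in C_c^\infty$. Put $\kappa_j=\kappa\phi_j$, so that $\hat\kappa_j\in C_c^\infty$ too.

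For $v\in L^1(\R^{p+1})$, the Fourier transform of $x\mapsto\int v(z)\pi(x|z,h)\,dz$ is $\hat v(tb(h))\chi(t,h)$. It therefore suffices to find $v\in L^1$ with
\begin{equation}\label{eq:slice}
\hat v(tb(h))=\hat\kappa_j(t)/\chi(t,h)\qquad\text{for all }t\in\R,\ h\in[0,1]^p,
\end{equation}
and to set $\omega_j(z)=\mathrm{Re}\,v(z)/\mathfrak p(z)$.

Take a Schwartz function $v_0$ with $\hat v_0\in C_c^\infty$ and $\hat v_0(0)=\hat\kappa_j(0)$. The remainder $D(t,h)=\hat\kappa_j(t)/\chi(t,h)-\hat v_0(tb(h))$ is smooth, and it vanishes at $t=0$ and for large $|t|$. Use the coordinates $s=tb_1(h)$ and $r=(b_2,\dots,b_{p+1})(h)/b_1(h)$. After multiplying by a cutoff in $r$ that equals one on the image of the cube, we can write $D=s\,\Gamma(s,r)$ for $h\in[0,1]^p$, with $\Gamma\in C_c^\infty(\R^{p+1})$. Define
\[
V(\xi)=\xi_1\,\Gamma(\xi_1,\xi_2/\xi_1,\dots,\xi_{p+1}/\xi_1)\ \text{ if }\xi_1\ne0,\qquad V(\xi)=0\ \text{ if }\xi_1=0 .
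\]
Then $V(tb(h))=D(t,h)$. The function $V$ has compact support inside a cone $|\xi|\le C|\xi_1|$. It is smooth away from the origin, and its derivatives of order $M$ are $O(|\xi|^{1-M})$.

Use a smooth dyadic partition of unity to write $V=\sum_{n\ge n_0}V_n$, with $V_n$ supported where $|\xi|\asymp2^{-n}$. The functions $2^nV_n(2^{-n}\,\cdot)$ are supported in one annulus, and their derivatives of each order are bounded uniformly in $n$. Dilating a function does not change the $L^1$ norm of its inverse Fourier transform. So the inverse transform of $V_n$ has $L^1$ norm $O(2^{-n})$. Summing over $n$ gives $V=\hat v_*$ with $v_*\in L^1$. Then $v=v_0+v_*$ satisfies \eqref{eq:slice}.
\end{proof}

\subsection{Many Examiners}

\begin{proof}[Proof of part (c)]
Write $\pi_z=\pi(\cdot|z,\cdot)$, and let $\mathcal P_0$ be the Banach space of continuous $g$ with $\int g(x,h)\,dx=0$ for all $h$. Almost surely, the $\pi_z$ are dense in the support of their law. The closure of the set of differences $\pi_z-\pi_{z'}$ then contains a ball $\{g\in\mathcal P_0:\|g\|_\infty\le r\}$ with $r>0$.

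For $g$ in this ball, choose a difference $d_0$ with $\|g-d_0\|_\infty\le r/2$, and repeat with $2(g-d_0)$ in place of $g$. This gives $g=\sum_{n\ge0}2^{-n}d_n$. By scaling, every element of $\mathcal P_0$ equals $\sum_zv_z\pi_z$ for some $v\in\ell^1$. The same holds for $\phi_j$, because $\phi_j-(\int\phi_j\,dx)\,\pi_1\in\mathcal P_0$. Then $\omega_j(z)=v_z/\PP(Z=z)$ satisfies \eqref{eq:span} with $\kappa=1$.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}

\begin{proof}
Fix $x$ outside the exceptional null set, and let $\gamma\in\cN_x$. We use the fact that an injective Borel map sends nonzero finite signed measures to nonzero ones.

(a) Equation \eqref{eq:null} and $g_1(x)\ne0$ give $\int\gamma\,dF=\int\gamma r\,dF=0$. Hence $\int\gamma\,m(t,\cdot)\,dF=0$ for all $t$.

(b) The $\gamma F$-mixture of the conditional laws of $U_x$ has image zero under $\Psi(x,\cdot)$, so it is zero. This mixture does not depend on the dose. So $\gamma\in\cN_t$ for all $t$, and \eqref{eq:null} applies at $t$.

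(c) Let $\lambda$ be the image of $\gamma F$ under $r(x,\cdot)$. Since $\Psi(x,\cdot)$ is injective, the convolution of $\lambda$ with the law of $e(x,u_Y)$ is zero. The continuous function $\hat\lambda$ then vanishes on a dense set. So $\lambda=0$, and $\gamma=0$ $F$-a.e.

(d) Write $f(h,u)=f_Y(x,w,h,u)$ and $\Lambda(s)=\int_{(s,1]}\gamma\,dF$. Recall that $\int\gamma\,dF=0$. For $\Phi\in C^1(\R)$, Fubini's theorem gives
\[
0=\int\!\!\int_0^1\Phi(f(h,u))\,du\;\gamma(h)F(dh)=\int_0^1\!\!\int_0^1\Phi'(f(s,u))\,\partial_hf(s,u)\,\Lambda(s)\,du\,ds .
\]
Substitute $y=f(s,u)$ for $u$, and let $K(y,s)$ be $\partial_hf/\partial_uf$ in the new coordinates. The function $K$ is positive and $C^1$. Since $\Phi'$ is an arbitrary continuous function,
\begin{equation}\label{eq:volt}
\int_0^11_{\{f(s,0)<y<f(s,1)\}}\,K(y,s)\,\Lambda(s)\,ds=0
\end{equation}
for almost every $y$. The left side is continuous in $y$, so this holds for all $y$.

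Let $s^*$ be the smallest number in $[0,1]$ such that $\Lambda=0$ a.e.\ on $(s^*,1)$, and suppose that $s^*>0$. For $v<s^*$ close to $s^*$, we have $f(v,1)>f(s^*,0)$. With $y=f(v,1)$, equation \eqref{eq:volt} becomes
\[
\int_v^{s^*}K(f(v,1),s)\,\Lambda(s)\,ds=0 .
\]
Differentiate in $v$. Since $K$ is bounded away from zero and has bounded derivatives, $|\Lambda(v)|\le C\int_v^{s^*}|\Lambda(s)|\,ds$ for almost every such $v$. By Gr\"onwall's inequality, $\Lambda=0$ a.e.\ on a left neighborhood of $s^*$. This contradicts the choice of $s^*$. Hence $\Lambda=0$ a.e., and by right continuity $\Lambda=0$ on $[0,1)$. Together with $\int\gamma\,dF=0$, this gives $\gamma=0$ $F$-a.e.

Finally, let $Y$ be binary. Then $\cN_x$ is the annihilator of $E_x=\mathrm{span}\{1,m(x,\cdot)\}\subset L^1(F)$. So transferability says that $m(t,\cdot)\in E_x$ for all $t$ and almost every $x$. If every $m(t,\cdot)$ is constant, (a) holds with $r=0$. Otherwise, let $r=m(t_0,\cdot)$ be nonconstant. Then $E_x=\mathrm{span}\{1,r\}$ for almost every $x$, and this space contains every $m(t,\cdot)$, which is (a).
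\end{proof}

\section{Consistency of the Sieve Estimator}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $\Theta=\prod_{j\ge0}\{\omega_j:\|\omega_j\|_2\le B_j\}$, with the product of the weak topologies. It is compact and metrizable. Let $Q_1$ and $Q_2$ be the population criteria, summed over all $j$ and $l$. Each summand is continuous on $\Theta\times\cG$ and is at most $C2^{-j-l}$, because $(Z,W)$ has a bounded density. So $Q_1$ and $Q_2$ are continuous.

\emph{Uniform convergence.}
For a bounded variable $V$, the Cauchy--Schwarz inequality gives
\[
\E\sup_{\|c\|_2\le B}\Bigl|(\hat\E-\E)\Bigl[V\sum_{n\le J}c_nq_n\Bigr]\Bigr|
\le B\Bigl(\frac1N\sum_{n\le J}\E[V^2q_n^2]\Bigr)^{1/2}\le CB\|V\|_\infty\sqrt{J/N}.
\]
For each $j,l$, the terms involving $g$ obey a uniform law of large numbers, since $\cG$ is compact in the supremum norm. They are also uniformly bounded. Summing with the weights $\lambda_{jl}$, we get
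\begin{equation}\label{eq:ulln}
\sup_{\Theta_J}|\hat Q_1-Q_1|+\sup_{\Theta_J\times\cG}|\hat Q_2-Q_2|\xrightarrow{p}0 .
\end{equation}
The projections of $\omega^*$ on $\Theta_J$ converge to $\omega^*$, and $Q_1(\omega^*)=0$. Hence $Q_1(\hat\omega)\xrightarrow{p}0$.

\emph{Zeros of $Q_1$.}
Suppose that $Q_1(\omega)=0$. Products of cosines determine finite signed measures on a cube, so $\omega$ satisfies \eqref{eq:balw}. It therefore solves \eqref{eq:bal} in almost every stratum. In such a stratum, let $\kappa(x)=\mathfrak p(x|w)\,\E[\omega_0|x,w]$. Then
\[
\int\phi_j\kappa\,dx=\E[\phi_j(X)\omega_0|w]=\E[\omega_j|w]=1_{\{j=0\}},
\]
so $\kappa=1$ by \eqref{eq:total}. By \eqref{eq:bal} and Theorem~\ref{thm:id},
\[
\E[\omega_jY|w]=\E[\phi_j(X)\,\omega_0Y|w]=\E[\phi_j(X)\,\omega_0\,\mu(X,w)|w]=\int_0^1\mu(x,w)\phi_j(x)\,dx .
\]
Thus the continuous function $Q_2(\cdot,\mu)$ vanishes wherever $Q_1$ does. Since $\Theta$ is compact, $Q_2(\hat\omega,\mu)\xrightarrow{p}0$.

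\emph{Conclusion.}
Let $\Delta(g)=\sum_{j,l}\lambda_{jl}\bigl|\E[\eta_l(W)\int(g-\mu)(x,W)\phi_j(x)\,dx]\bigr|$. This function is continuous on $\cG$. It vanishes only at $\mu$, by \eqref{eq:total} and the full support of $W$. By the triangle inequality, the definition of $\hat g$ and \eqref{eq:ulln},
\[
\Delta(\hat g)\le Q_2(\hat\omega,\hat g)+Q_2(\hat\omega,\mu)\le2Q_2(\hat\omega,\mu)+o_p(1)\xrightarrow{p}0 .
\]
Since $\cG$ is compact, $\|\hat g-\mu\|_{C^1}\xrightarrow{p}0$.
\end{proof}

\end{document}
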